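# The Resolution Limit of Microbial Community Reconstruction from Short Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Microbial Community Reconstruction (MCR) problem, the frequencies of $N$ reference species are estimated from $R$ reads of length $L$, taken from a gene of length $n$. We determine how finely this can be done when the references evolve on a phylogeny and the error is measured by weighted UniFrac. The tree and the community are arbitrary: we assume neither sparsity, nor separation between species, nor identifiability. With unlimited reads, the worst-case resolution is a staircase in the size of the database. Up to logarithmic factors it equals $(nL^{k-1})^{-1/k}$ whenever $nL^{k-2}\ll N\ll nL^{k-1}$. Short reads thus reach the full-length resolution $1/n$ when $N\ll n$, and the resolution $1/\sqrt{nL}$ when $n\ll N\ll nL$. This yields the critical read length for identifiability. On every step with $N\gg n$ we also find the minimax error for each number of reads $R\ge N$, again up to logarithmic factors, and attain it by a linear program. The results hold under Jukes–Cantor evolution, with $L$ and $N$ polynomially related to $n$.

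## 1 Introduction

Microbial communities are commonly profiled by sequencing a marker gene, such as 16S rRNA, and comparing the reads to a database. A short read usually matches many related species, so single reads identify only broad groups. Classification at the species level can even deteriorate as the database grows [1]. Methods that fit all the reads jointly as a mixture do much better in practice [2,3,4]. How much better they can possibly do has remained open.

Zuk, Amir, Zeisel, Shamir and Shental [2] formulated the MCR problem and pointed out that its maximal resolution had not been studied systematically. They characterized identifiability by a rank condition, and found numerically that it fails for the Greengenes database even at $L=100$. Their Euclidean error bound depends on the smallest singular value of the read-sampling matrix, and is infinite in that case. Their Mahalanobis bound is always finite, but it controls the distribution of the reads and not distances on the tree. Sharper bounds for mixtures with known components also depend on condition numbers [5]. Read-length thresholds are known for assembling one or several independent random genomes [6,7,8], where close relatives do not occur. Optimal rates for estimating UniFrac are known when every read comes labelled with its species [9].

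In this paper we determine the resolution of MCR over all phylogenies and all communities. The answer is governed by one integer $k$, the smallest for which $nL^{k-1}$ exceeds $N$. A branch of the tree becomes visible roughly when some read contains $k$ of its mutations. We prove that this suffices on every tree, and that it is necessary on a star. We then find the optimal dependence on the number of reads. To our knowledge these are the first matching bounds on the phylogenetic error of MCR.

The use of mutations that co-occur on a read is familiar from wastewater surveillance [10]. The difficulty here is that every word carrying $k$ such mutations may also occur in an unrelated species, and that the species are strongly dependent. We cancel these coincidences by a projection based on Lewis weights [11,12]. An averaging argument borrowed from matrix sampling [13] shows that the projection is small.

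## 2 The MCR Problem Formulation

The database consists of sequences $S_1,\dots,S_N\in\Upsilon^n$, where $\Upsilon=\{A,C,G,T\}$. A community is a vector $\mathbf x$ in the simplex $\Delta_N$.

Fix a constant $a\in(0,1)$. Throughout, $n$ is large and
$$n^a\le L\le n,\qquad 2\le N\le n^{1/a}.$$
The letters $j,k$ denote positive integers not exceeding $a^{-2}+2$, unless stated otherwise. Constants $c,C>0$ and $o(1)$ terms depend only on $a$. We write $X\lesssim Y$ if $X\le Y\log^C n$ for some $C$. We write $X\ll Y$ if $X\log^{C_1}n\le Y$, where $C_1$ is a fixed, sufficiently large constant.

### 2.1 Probabilistic Model

The species are the leaves of a rooted tree $T$ with positive edge lengths and height at most $H$, where $1/L\le H\le1$. Every internal vertex other than the root has at least two children. We regard $T$ as a metric space with distance $d$. The *lineage* of a point $t$ is the path from the root to $t$, and $t\succeq s$ means that $s$ lies on it.

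The data are generated in two steps.

1. The sequences evolve by the Jukes–Cantor model. Identify $\Upsilon$ with the group $\mathbb Z_2^2$. The root sequence is uniform. Each site mutates along $T$ according to an independent Poisson process of rate one, and each mutation adds a uniform nonzero element of $\Upsilon$. The root sequence and the mutations form the *history*.
2. Each of $R$ independent reads picks a species $u$ with probability $x_u$, and reports the $L$ letters of $S_u$ starting at a uniform position. Neither the species nor the position is reported.

As in [2], a read has distribution $A\mathbf x$, where $A_{ru}$ is the fraction of the $n-L+1$ windows of $S_u$ that equal $r$. An estimator may use the reads, the database and $T$.

### 2.2 Evaluating the Solution: Metrics

For $\mathbf z\in\mathbb R^N$ put
$$F_{\mathbf z}(t)=\sum_{u\succeq t}z_u,\qquad \|\mathbf z\|_T=\int_T|F_{\mathbf z}(t)|\,dt .$$
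The weighted UniFrac distance [14] is $\mathcal D(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|_T$. It equals the earth mover's distance on $T$ [15]. An error $\delta$ therefore means that the estimated abundance is misplaced by $\delta$ substitutions per site on average.

## 3 Species Identifiability

We begin with unlimited reads. Identifiability fails as soon as two species share a sequence, so we measure the extent of the failure.

**Definition 1.** The *resolution* of the database is
$$\operatorname{res}(A)=\max\{\mathcal D(\mathbf x,\mathbf x'):\ \mathbf x,\mathbf x'\in\Delta_N,\ A\mathbf x=A\mathbf x'\}.$$

The problem is identifiable exactly when $\operatorname{res}(A)=0$. No method can guarantee an error below $\operatorname{res}(A)/2$. The least-squares estimator of [2] satisfies $A\hat{\mathbf x}\to A\mathbf x$ as $R\to\infty$. By compactness its limiting error is at most $\operatorname{res}(A)$, although it does not use the tree.

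Our first result determines the resolution (all proofs are in the Appendix).

**Theorem 1.** *Let $\delta_k=(nL^{k-1})^{-1/k}$.*

1. *If $N\ll nL^{k-1}$, then for every tree, $\operatorname{res}(A)\lesssim\delta_k$ with probability $1-o(1)$.*
2. *Suppose that $N\ge CnL^{k-2}$, or that $k=1$ and $N\ge4$. Let $T$ be a star with edges of length $h\le\delta_k/8$. With probability at least $3/4$, two communities with disjoint supports have the same read distribution, so $\operatorname{res}(A)=2h$.*

The first steps of the staircase are as follows.

| Database size | Worst-case resolution, up to logarithms |
|---|---|
| $N\ll n$ | $1/n$ |
| $n\ll N\ll nL$ | $(nL)^{-1/2}$ |
| $nL\ll N\ll nL^2$ | $(nL^2)^{-1/3}$ |

Two counts explain the formula. Patterns of fewer than $k$ mutations that fit in a read span only $O(nL^{k-2})$ dimensions, too few to separate $N$ species. A branch of length $h$ produces about $nL^{k-1}h^k$ patterns of $k$ mutations, and this number reaches one at $h=\delta_k$.

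When the species are separated, the theorem gives the critical read length.

**Corollary 1.** *Let $N\ge4$, and consider trees whose species are at pairwise distance at least $d_0$. If*
$$nL^{k-1}\gg\max(N,d_0^{-k})$$
*for some $k$, then on every such tree the problem is identifiable with probability $1-o(1)$. If $nL^{k-1}\le c\max(N,d_0^{-k})$ for every $k$, then on some such tree it is not identifiable with probability at least $3/4$.*

**Remark 1.** For a fixed database, identifiability need not be monotone in $L$, contrary to Proposition 2 of [2]. The database ACGAC, CGACG, AAAAA, CCCCC, TTTTT is identifiable at $L=2$, but its first two columns coincide at $L=3$. We do not use that proposition.

## 4 Reconstruction Error

We now take $R$ finite and consider databases with more species than the gene has sites, as is the case for 16S rRNA. Define
$$\theta_j=\frac Ln+\frac NR+\frac{N^2}{RL^j},\qquad \Psi=H\sqrt{\frac NR}+\frac1L\,\min_{k\le j\le\lceil\log_LN\rceil}\theta_j^{1/j}.$$

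**Theorem 2.** *Let $k\ge2$, $nL^{k-2}\ll N\ll nL^{k-1}$ and $R\ge N$. Probabilities refer to both the database and the reads.*

1. *There is a randomized estimator such that, for every tree of height at most $H$ and every $\mathbf x\in\Delta_N$, we have $\mathcal D(\hat{\mathbf x},\mathbf x)\lesssim\Psi$ with probability $1-o(1)$.*
2. *There is a tree of height at most $H$ on which every estimator has $\mathcal D(\hat{\mathbf x},\mathbf x)\ge c\Psi$ with probability at least $1/2$, for some $\mathbf x\in\Delta_N$.*

The term $H\sqrt{N/R}$ is present even when reads are labelled with their species. The second term is the cost of short reads, when branches are detected through $j$ co-occurring mutations. Within $\theta_j$, the term $L/n$ reflects the limited number of disjoint windows, and $N/R$ the limited number of reads per species. The last term reflects unrelated species that carry the same $j$ mutations by chance. It decreases with $j$, which is why the best $j$ can exceed $k$.

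For example, if $n\ll N\ll\min(nL,L^2)$, the minimax error is $H\sqrt{N/R}+1/\sqrt{nL}$ up to logarithms.

## 5 The Marker Algorithm

Both upper bounds follow from one construction. Fix $j$, and choose $\ell$ and $\delta$ with
$$\ell=\Big\lfloor \frac{L}{\log^{j+4}n}\Big\rfloor,\qquad \frac Ln\le(\ell\delta)^j\le1,\qquad N\le\frac{n\ell^{j-1}}{\log^{j+9}n}.\tag{1}$$
Cut the middle third of the gene into disjoint *blocks* of $\ell$ sites. Let $\sigma_b(t)\in\Upsilon^\ell$ be the word in block $b$ at the point $t\in T$. A *test* is a real function $G(b,w)$ of a block and a word. Put
$$\langle G,\mathbf z\rangle=\sum_uz_u\sum_bG(b,\sigma_b(u)),\qquad Q(G,\mathbf x)=\sum_ux_u\sum_bG(b,\sigma_b(u))^2 .$$
The reads give an unbiased estimate of $\langle G,\mathbf x\rangle$, whose variance is controlled by $Q(G,\mathbf x)$.

**Proposition 1.** *Assume (1), and let $\omega=\ell^{-1}\max\{1,(\ell\delta)^{1-j/2}\}$. For every tree there are disjoint paths $e\subset T$ of lengths $|e|$, tests $G_e$ determined by the history, and an event $\mathcal E$ of probability $1-o(1)$, with the following properties.*

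1. *On $\mathcal E$, for all $\mathbf z\in\mathbb R^N$,*
$$\|\mathbf z\|_T\le2\sum_e|e|\,|\langle G_e,\mathbf z\rangle|+C\delta\log n\,\|\mathbf z\|_1 .$$
2. *For every $\mathbf x\in\Delta_N$,*
$$\mathbb E\Big[1_{\mathcal E}\sum_e|e|\sqrt{\tfrac n\ell\,Q(G_e,\mathbf x)}\Big]\lesssim H\sqrt N+\omega\sqrt{N(1+N/L^j)} .$$

The test $G_e$ measures the abundance below $e$. It is an average over *markers*, which are sets of $j$ mutations in one block, lying on $e$ or just above it. For each marker we erase these mutations from the history, and correct the test so that it vanishes on every species of the resulting database. The correction is uniformly small. The errors it causes add up to at most half of $\|\mathbf z\|_T$, apart from a term of order $\delta\log n$, and can be absorbed into the left side. The algorithm estimates each $\langle G_e,\mathbf x\rangle$ and fits a community to these estimates by a linear program (Box 1 in Appendix A.6).

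## 6 Discussion

We have shown that the worst-case resolution of short-read profiling is decided by the size of the database, through the number of mutations that a read must link. No tree is substantially worse than a star. Fitting the reads jointly resolves distances well below $1/L$, at which most single reads see no difference between species.

The Greengenes experiments of [2] have $N=455{,}055$, $n\approx1400$ and $L=100$. This $N$ lies between the number of single substitutions, $3n=4200$, and the number of pairs that fit in a read, about $9nL\approx1.3\times10^6$. That suggests the second step, where $1/\sqrt{nL}\approx0.3\%$. The figure is only indicative, since our bounds are asymptotic and lose logarithmic factors.

Several questions remain. We do not describe the transitions between steps. For $N\ll n$ our proof gives the error bound $1/n+H\sqrt{N/R}+N/\sqrt{RL^3}$, and we do not claim that its last term is optimal. Our bounds do not exploit sparsity. We have not treated read errors, indels or unequal site rates. Finally, the optimal estimator uses the tree, and it would be useful to know whether maximum likelihood attains $\Psi$ without it.

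## Appendix

### A.1 Preliminaries

We write $\operatorname{wt}(w)$ for the number of nonzero letters of $w$, so $\operatorname{wt}(w-w')$ is the Hamming distance. From (1),
$$m:=n\ell^{j-1}\delta^j\ge\log^{j+4}n,\qquad 1/n\le\delta\le1/\ell .\tag{2}$$

**Tail bounds.** We use two standard inequalities for independent $Y_b\ge0$ whose sum $Y$ has mean $y$. First,
$$\Pr(Y\le y-t)\le\exp\Big(-\frac{t^2}{2\sum_b\mathbb EY_b^2}\Big).$$
Second, if every $Y_b\le y_0$ and $t\ge6y$, then $\Pr(Y\ge t)\le2^{-t/y_0}$.

**Lewis weights.** Let $M$ be a matrix with nonzero rows $M_w$. There are unique positive weights $\lambda_w$ such that
$$M_w(M^\top\Lambda^{-1}M)^+M_w^\top=\lambda_w^2,\qquad\Lambda=\operatorname{diag}(\lambda_w),$$
and they sum to $\operatorname{rank}M$ [12, Definition 2.2 and Corollary 3.4, with $p=1$].

Let $\langle f,g\rangle_\lambda=\sum_w\lambda_wf(w)g(w)$. Define $P=\Lambda^{-1}M(M^\top\Lambda^{-1}M)^+M^\top$ and $\phi_w=\lambda_w^{-1}\Lambda^{-1}M(M^\top\Lambda^{-1}M)^+M_w^\top$. Direct multiplication gives
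$$M^\top(f-Pf)=0,\qquad Pf(w)=\langle\phi_w,f\rangle_\lambda,\qquad\|\phi_w\|_\lambda\le1.\tag{3}$$
If $M$ also has zero rows, we give them $\lambda_w=0$, $\phi_w=0$ and $Pf(w)=0$. Then (3) still holds.

**Lemma 1.** *With probability $1-o(1)$, no word of length $L$ occurs in the database at two different starting positions.*

*Proof.* Fix two species, possibly equal, and positions $p<p'$. Expose the sites from left to right. The letter of the second species at site $p'+i$ is uniform and independent of all earlier sites. The two windows therefore agree with probability $4^{-L}$, and $N^2n^24^{-L}=o(1)$. ∎

**Lemma 2.** *For a suitable $C_0\ge1$, with probability $1-o(1)$ every block $b$ is regular, in the following sense. For all $s,t\in T$, the block has at most $2\ell\,d(s,t)+C_0\log n$ mutations on the path from $s$ to $t$, and*
$$\operatorname{wt}(\sigma_b(s)-\sigma_b(t))\ge\ell\,d(s,t)/6-C_0\log n .$$

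*Proof.* For fixed points at distance $d\le2$, the number of mutations is Poisson with mean $\ell d$. The Hamming distance is binomial with mean $\frac34\ell(1-e^{-4d/3})\ge\ell d/3$. By Chernoff's bounds, each inequality with slack $y$ in place of $C_0\log n$ fails with probability at most $e^{-y}$.

Take a union bound over all blocks and all pairs from a grid of spacing at most $1/n$ that includes the vertices. There are polynomially many such choices. Adjacent grid points are then separated by $O(\log n)$ mutations, so the inequalities extend to all points after increasing $C_0$. ∎

Set
$$r_0=\frac{6C_0\log n}\ell,\qquad\kappa=25C_0\log n+j,\qquad r_1=\frac{6(\kappa+2j+C_0\log n)}\ell,\qquad\eta=\log^{-3}n .$$
In a regular block, the following hold.

- **(R1)** Points with equal words are at distance at most $r_0$.
- **(R2)** Points at distance at most $2r_0$ have Hamming distance at most $\kappa-j$.
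- **(R3)** Points at distance more than $r_1$ have Hamming distance more than $\kappa+2j$.

### A.2 Cutting the Tree

We use the heavy path decomposition [16]. At each internal vertex, continue the current path into a child with the most leaves below it, and start new paths into the other children. A path does not include its top endpoint. This gives $N$ disjoint *heavy paths*, and any lineage meets at most $1+\log_2N$ of them.

Cut each heavy path, from the top, into *cells* of length $\delta$, open at the top and closed at the bottom. The last cell may be shorter. Number the cells $0,1,2,\dots$, and set aside the first and the last.

The remaining cells are grouped into *segments*. A cell containing a vertex is a segment by itself. The other cells are grouped into maximal runs whose numbers lie in one range $[2^i,2^{i+1})$. There are $O(N\log n)$ segments.

Let $o_e$ be the top of segment $e$, and let $h_e$ be its distance from the top of its heavy path. The segments in one range have total length at most $h_e$, for any $e$ among them. Hence
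$$\delta\le|e|\le h_e,\qquad\sum_{e\text{ on one heavy path}}\frac{|e|}{h_e}\le C\log n.\tag{4}$$

Fix $\mathbf z$ and write $F=F_{\mathbf z}$. Let $F(e)$ be its value at the bottom of $e$. Say that a species *exits* at a cell $I$ if the last point of its lineage on that heavy path is in $I$. Let $\operatorname{ex}(I)$ be the sum of $|z_u|$ over these species. Then
$$\sum_I\operatorname{ex}(I)\le C\log n\,\|\mathbf z\|_1 .$$
The function $F$ varies by at most $\operatorname{ex}(I)$ on $I$, and $|F|\le\operatorname{ex}(I)$ on a last cell. It is constant on any segment of more than one cell. Finally, a lineage spends length $O(\delta\log n)$ in the cells set aside. These facts give
$$\sum_e|e|\sup_{t\in e}|F(t)-F(e)|\le C\delta\log n\,\|\mathbf z\|_1,\tag{5}$$
$$\|\mathbf z\|_T\le\sum_e|e||F(e)|+C\delta\log n\,\|\mathbf z\|_1,\tag{6}$$
$$\sum_I\delta\sup_I|F|\le\|\mathbf z\|_T+C\delta\log n\,\|\mathbf z\|_1.\tag{7}$$

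### A.3 Construction of the Tests

Designate $B=\lfloor n/8\ell\rfloor$ blocks as *marker blocks*. From the other blocks form $K=\lceil\log^2n\rceil$ disjoint *panels*, each of $B'=\lfloor B/K\rfloor$ blocks. The histories of different blocks are i.i.d.

**Long segments.** Call $e$ *long* if $|e|>r_0$. Such a segment contains no vertex. Set $G_e(b,w)=1/B$ if $b$ is a marker block and $w=\sigma_b(u)$ for some species $u$ below $e$. Set $G_e(b,w)=0$ otherwise. If all blocks are regular, (R1) gives
$$\langle G_e,\mathbf z\rangle=F_{\mathbf z}(e),\qquad Q(G_e,\mathbf x)=F_{\mathbf x}(e)/B.\tag{8}$$

**Markers.** Now let $e$ be *short*, that is, $|e|\le r_0$. Put $r_e=\min(h_e,r_0)\ge|e|$. Let $J_e$ be the interval of the heavy path that has length $r_e$, ends at $o_e$, and is open at the top.

A *marker* of $e$ in a marker block $b$ is a set $\mu$ of $j$ mutations of that block at distinct sites, with one in $e$ and $j-1$ in $J_e$. Let $t_\mu$ be the location of the one in $e$. The *pattern* $\xi_\mu\in\Upsilon^\ell$ is the sum of the $j$ mutations. The *shadow* of $\mu$ is the history $\Pi_b$ of the block with $\mu$ deleted.

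The multivariate Mecke equation [17, Theorem 4.4] gives, for nonnegative or integrable $\Phi$,
$$\mathbb E\sum_{\mu\text{ in }b}\Phi(\Pi_b\setminus\mu,\mu)=p_e\,\mathbb E\,\Phi(\Pi,\mu^*),\qquad p_e=\ell\binom{\ell-1}{j-1}|e|\,r_e^{j-1}.\tag{9}$$
Here $\Pi$ is a fresh block history and $\mu^*$ is independent of it. The locations of $\mu^*$ are uniform in $e$ and $J_e$. Its pattern is uniform among words of weight $j$, independently of the locations. By (2),
$$Bp_e\ge c\,m\,|e|/\delta\ge cm.\tag{10}$$

**Choosing a panel.** To a block history with words $\sigma(\cdot)$, associate the following matrix. Its rows are the words $w$ with $\operatorname{wt}(w-\sigma(o_e))\le\kappa$. Its columns are the species, and its entries are $1[\sigma(u)=w]$.

Stack the matrices of a panel and of one *extra* history, and take Lewis weights. These sum to at most $N$. By uniqueness, they are permuted when the blocks are permuted. So if the extra history is fresh, its rows have expected total weight at most $N/B'$.

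Call a panel *suitable* for $e$ if the conditional expectation of this weight, given the panel, is at most $2N/B'$. Each panel is suitable with probability at least $1/2$, independently. Thus, with probability $1-o(1)$, every short segment has a suitable panel, and we use the first one. If there is none, no marker of $e$ is declared good below.

**The corrected test.** Take a shadow in block $b$ as the extra history. Write $\tilde\sigma$ for its words and put $v=\tilde\sigma(o_e)$. For a pattern $\xi$ of weight $j$, define on the rows of block $b$
$$\chi_\xi(w)=1[\operatorname{wt}(w-v)\le\kappa\text{ and }w-v\text{ agrees with }\xi\text{ on the support of }\xi].$$
Set $\chi_\xi=0$ on the rows of the panel. For uniform $\xi$ and any $w$,
$$\mathbb E_\xi\,\chi_\xi(w)\le\beta:=(\kappa/\ell)^j .$$

Call the shadow *usable* if its rows have total weight at most $4N/B'$. Given the panels, a fresh history is usable with probability at least $1/2$. For a usable shadow, (1) gives
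$$\mathbb E_\xi\|\chi_\xi\|_\lambda^2\le4\beta N/B'\le C\log^{-7}n\le\eta^2/2 .$$
Call $\xi$ *good* if the shadow is usable and $\|\chi_\xi\|_\lambda\le\eta$. For a usable shadow, at least half of the patterns are good.

For good $\xi$, let $g_\xi$ be $\chi_\xi-P\chi_\xi$ minus the average of $\chi_{\xi'}-P\chi_{\xi'}$ over all good $\xi'$. Extend $g_\xi$ and $\chi_\xi$ by zero to all other blocks and words. We have three properties.

**(P1)** For each species $u$,
$$g_\xi(b,\tilde\sigma(u))+\sum_{b'\ne b}g_\xi(b',\sigma_{b'}(u))=0.$$
This is the first identity in (3).

**(P2)** $|g_\xi-\chi_\xi|\le3\eta$ everywhere. Indeed, (3) gives $|P\chi_{\xi'}|\le\eta$ for good $\xi'$, and the average of $\chi_{\xi'}$ over good $\xi'$ is at most $2\beta\le\eta$.

**(P3)** Let $1_b$ be the indicator of the rows of block $b$. For each row $w$,
$$\mathbb E_\xi[1_{\rm good}\,g_\xi(w)]=0,\qquad\mathbb E_\xi[1_{\rm good}\,g_\xi(w)^2]\le2\beta\big(1_b(w)+\|\phi_w1_b\|_\lambda^2\big).$$
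The mean vanishes by construction, and centering can only reduce the second moment. For good $\xi$, Cauchy–Schwarz gives
$$(P\chi_\xi(w))^2\le\eta^2\sum_{w'}\lambda_{w'}\chi_\xi(w')\phi_w(w')^2.$$
Averaging over $\xi$ proves the bound.

A marker $\mu$ in block $b$ is *good* if $\xi_\mu$ is good for its shadow. Write $g_\mu$ for the resulting function. Define also $f_\mu(b,w)=1$ if $\operatorname{wt}(w-v)>\kappa$ and $w=\sigma_b(u)$ for some species $u\succeq t_\mu$. Set $f_\mu=0$ otherwise, including on all other blocks. With $m_e$ the number of good markers of $e$, put
$$G_e=\frac1{m_e}\sum_{\mu\text{ good}}(g_\mu+f_\mu),$$
and put $G_e=0$ if $m_e=0$.

**Lemma 3.** *With probability $1-o(1)$, $m_e\ge Bp_e/8$ for all short $e$.*

*Proof.* Let $Y_b$ count all markers of $e$ in block $b$. Let $\nu_e$ be the number of mutations of a fresh history in $J_e\cup e$, which is Poisson with mean $O(\log n)$. By (9),
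$$\mathbb EY_b^2\le p_e\,\mathbb E(\nu_e+j)^j\le Cp_e\log^jn.\tag{11}$$
Given panels that include a suitable one, the numbers of good markers in different blocks are independent. By (9) each has mean at least $p_e/4$. The first tail bound, with (10) and (2), bounds the failure probability by $\exp(-cBp_e/\log^jn)\le\exp(-c\log^4n)$. Take a union bound over $e$. ∎

### A.4 Proof of Proposition 1, Part 1

**The response of one marker.** Let $\mu$ be a good marker of $e$ in a regular block $b$, and write $\sigma=\sigma_b$. The words $v$ and $\sigma(o_e)$ differ in at most $j$ sites. So do $\sigma(t)$ and $\tilde\sigma(t)$, for every $t$.

Suppose a species $u\succeq t_\mu$ shares its word with a species that is not below $t_\mu$. Then $d(u,t_\mu)\le r_0$ by (R1), so $d(u,o_e)\le2r_0$. By (R2), $\operatorname{wt}(\sigma(u)-v)\le\kappa$. It follows that, for every species,
$$f_\mu(b,\sigma(u))=1[u\succeq t_\mu,\ \operatorname{wt}(\sigma(u)-v)>\kappa].$$
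For $t\in T$ define
$$\varepsilon_\mu(t)=g_\mu(b,\sigma(t))-g_\mu(b,\tilde\sigma(t))-1[t\succeq t_\mu,\ \operatorname{wt}(\sigma(t)-v)\le\kappa].$$
Then
$$(g_\mu+f_\mu)(b,\sigma(u))=g_\mu(b,\tilde\sigma(u))+1[u\succeq t_\mu]+\varepsilon_\mu(u).\tag{12}$$
Adding the other blocks and using (P1), we obtain
$$\langle g_\mu+f_\mu,\mathbf z\rangle=F(t_\mu)+\sum_uz_u\varepsilon_\mu(u).\tag{13}$$

By (P2), $|\varepsilon_\mu|\le3$ everywhere. We need two sharper facts.

First, $\varepsilon_\mu$ vanishes outside
$$Z_e=\{t:\ d(t,o_e)\le r_1\text{ and the lineage of }t\text{ meets }J_e\}.$$
If the lineage misses $J_e$, then $\sigma(t)=\tilde\sigma(t)$ and $t\not\succeq t_\mu$. If $d(t,o_e)>r_1$, then by (R3) both $\sigma(t)$ and $\tilde\sigma(t)$ are at distance more than $\kappa$ from $v$.

Second, fix a cell $I$, and let $\Gamma$ be the union of $I$ and the path from $o_e$ to $I$. Say that $\mu$ *collides* at $I$ if its shadow has a mutation in $\Gamma$ at one of the sites of $\mu$. Suppose it does not, and let $t\in I$. Then $\tilde\sigma(t)-v$ vanishes on the sites of $\mu$, so $\chi_{\xi_\mu}(\tilde\sigma(t))=0$. Also, $\sigma(t)-v$ agrees with $\xi_\mu$ on these sites exactly when all of $\mu$ lies on the lineage of $t$, that is, when $t\succeq t_\mu$. So $\chi_{\xi_\mu}(\sigma(t))$ equals the indicator in the definition of $\varepsilon_\mu$. By (P2), $|\varepsilon_\mu|\le6\eta$ on $I$.

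The function $\varepsilon_\mu$ is zero at the root and jumps only at mutations of block $b$. Almost surely, no mutation lies at a vertex or at an endpoint of a cell. Thus $\sum_uz_u\varepsilon_\mu(u)$ is the sum, over mutations $s$, of the jump at $s$ times $F(s)$.

Let $\nu_b(I)$ be the number of mutations of block $b$ in $I$. For every marker, good or not, define
$$\tau_\mu(I)=12\,\nu_b(I)\,\big(\eta+1[\mu\text{ collides at }I]\big)\,1[I\cap Z_e\ne\emptyset].$$
We have shown that, for good markers in regular blocks,
$$\Big|\sum_uz_u\varepsilon_\mu(u)\Big|\le\sum_I\tau_\mu(I)\sup_I|F|.\tag{14}$$

**Summing the errors.** For a cell $I$ and a marker block $b$, let
$$X_b(I)=1[b\text{ regular}]\sum_{e\text{ short}}\frac{8|e|}{Bp_e}\sum_{\mu\text{ of }e\text{ in }b}\tau_\mu(I).$$

**Lemma 4.** *With probability $1-o(1)$, $\sum_bX_b(I)\le\delta/2$ for every cell $I$.*

*Proof.* Only segments with $Z_e\cap I\ne\emptyset$ contribute. They lie on the $O(\log n)$ heavy paths met by the lineage of the bottom of $I$. On each such path, they and their intervals $J_e$ lie in a stretch of length $O(r_1)=O(\log n/\ell)$. Summing over these segments, and using (4) with $1/r_e\le1/h_e+1/r_0$,
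$$\sum_e\ell|e|\le C\log^2n,\qquad\sum_e\frac{|e|}{r_e}\le C\log^2n.\tag{15}$$

We bound the mean by (9). Regularity implies that the shadow has at most $C\log n$ mutations in $\Gamma$. Given such a shadow and the locations of $\mu^*$, the sites of $\mu^*$ are uniform. A collision therefore has probability at most $Cj\log n/\ell\le\eta$.

The expected number of mutations of $\Pi\cup\mu^*$ in $I$ is at most $\ell\delta+|I\cap e|/|e|+j\delta/r_e$. Hence, by (15),
$$\sum_b\mathbb EX_b(I)\le C\eta\sum_e\Big(\ell\delta|e|+|I\cap e|+\frac{\delta|e|}{r_e}\Big)\le C\eta\,\delta\log^2n=O\Big(\frac\delta{\log n}\Big).$$

Next we bound $X_b(I)$ itself. A regular block has $O(\log n)$ mutations in each of the stretches above, and $\nu_b(I)=O(\log n)$. A set of mutations is a marker of at most one segment, so $O(\log^{j+1}n)$ markers contribute. By (10) and (2),
$$X_b(I)\le C\,\frac\delta m\log^{j+2}n\le\frac{C\delta}{\log^2n}.$$

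The variables $X_b(I)$ are independent over $b$. The second tail bound gives failure probability $\exp(-c\log^2n)$, and there are at most $N(n+1)$ cells. ∎

Let $\mathcal E$ be the event that the conclusions of Lemmas 2, 3 and 4 hold. On $\mathcal E$, average (13) over the good markers of each short segment, multiply by $|e|$, and sum. Using (8) for the long segments, together with (5) and (14), we get
$$\sum_e|e||F(e)|\le\sum_e|e||\langle G_e,\mathbf z\rangle|+C\delta\log n\,\|\mathbf z\|_1+\frac12\sum_I\delta\sup_I|F| .$$
By (6) and (7),
$$\|\mathbf z\|_T\le\sum_e|e||\langle G_e,\mathbf z\rangle|+C\delta\log n\,\|\mathbf z\|_1+\tfrac12\|\mathbf z\|_T .$$
This proves Part 1. ∎

### A.5 Proof of Proposition 1, Part 2

Fix a short segment $e$ and a species $u$. For a good marker $\mu$ in block $b$, let $\gamma_\mu$ be the following vector, indexed by blocks. Its entry at $b$ is $g_\mu(b,\tilde\sigma(u))$, and its entry at $b'\ne b$ is $g_\mu(b',\sigma_{b'}(u))$. By (12), on $\mathcal E$,
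$$\big(m_eG_e(b',\sigma_{b'}(u))\big)_{b'}=U+V,\qquad U=\sum_{\mu\text{ good}}\gamma_\mu .$$
Here $V$ is supported on the marker blocks and satisfies $|V_b|\le4Y_b$. Moreover, $V=0$ unless the lineage of $u$ meets $J_e$. By (11), $\mathbb E[1_{\mathcal E}\|V\|_2^2]\lesssim Bp_e$.

Write $U=\sum_bU_b$, grouping the markers by block. Given the panels, the $U_b$ are independent, and they have mean zero by (9) and (P3). By Cauchy–Schwarz, $\|U_b\|_2^2\le Y_b\sum_{\mu}\|\gamma_\mu\|_2^2$, where the sum is over the good markers in $b$. Applying (9) and (P3) again,
$$\mathbb E\|U\|_2^2\le2\beta Bp_e\,\mathbb E\big[(\nu_e+j)^j(1+W)\big],\qquad W=\sum_{b'}\|\phi_{(b',\sigma_{b'}(u))}1_b\|_\lambda^2 .$$
In $W$, block $b$ carries a fresh history, and $b'$ runs over $b$ and the chosen panel. A term is zero if its row is absent from the matrix.

For a fixed panel, the $B'+1$ histories are exchangeable. Summing $W$ over the $B'+1$ choices of which block plays the role of $b$ gives at most $B'+1$, by (3). So $\mathbb EW\le1$ for a fixed panel, and $\mathbb EW\le K$ for the chosen one.

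We always have $W\le n$. By the Poisson tail, the event $\nu_e+j>\log^2n$ contributes $o(1)$ to the expectation above. Therefore
$$\mathbb E\|U\|_2^2\lesssim\beta Bp_e\lesssim Bp_eL^{-j}.$$

Let $x(e)$ be the total frequency of the species whose lineage meets $J_e$. Since $m_e\ge Bp_e/8$ on $\mathcal E$,
$$\mathbb E\big[1_{\mathcal E}\,B\,Q(G_e,\mathbf x)\big]\lesssim\frac{x(e)+L^{-j}}{p_e}.\tag{16}$$

Since $\ell\delta\le\ell r_e\le C\log n$, we have
$$\frac{|e|^2}{p_e}\le C\,\frac{|e|}{r_e}\,\frac{(\ell r_e)^{2-j}}{\ell^2}\lesssim\omega^2\frac{|e|}{r_e}\le\omega^2 .$$
There are $O(N\log n)$ segments, so $\sum_e|e|^2L^{-j}/p_e\lesssim\omega^2N/L^j$.

For the terms with $x(e)$ we distinguish two cases. If $r_e=h_e$, then $|e|^2/p_e\lesssim\omega^2|e|/h_e$. If $r_e=r_0$, then $|e|^2/p_e\le C|e|/\ell\lesssim H|e|$. Each species is counted in $x(e)$ only for segments on $O(\log n)$ heavy paths, each of length at most $H$. By (4),
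$$\sum_{e\text{ short}}\frac{|e|^2x(e)}{p_e}\lesssim\omega^2+H^2 .$$
For the long segments, (8) gives $\sum_e|e|^2B\,Q(G_e,\mathbf x)\le H^2$ on $\mathcal E$. Altogether,
$$\sum_e|e|^2\,\mathbb E[1_{\mathcal E}\,B\,Q(G_e,\mathbf x)]\lesssim H^2+\omega^2(1+N/L^j).$$
Cauchy–Schwarz over the $O(N\log n)$ segments, with $n/\ell\le CB$, proves Part 2. ∎

### A.6 Proofs of the Upper Bounds

**Proof of Theorem 1, Part 1.** Take $j=k$ and $(\ell\delta)^k=L/n$. Then (1) holds and $\delta\lesssim\delta_k$.

On the event of Lemma 1, every read determines its starting position. So $A\mathbf x$ determines the frequency of every word in every block. Hence $A\mathbf x=A\mathbf x'$ implies $\langle G,\mathbf x-\mathbf x'\rangle=0$ for every test $G$. Part 1 of Proposition 1 now gives $\mathcal D(\mathbf x,\mathbf x')\le C\delta\log n$. ∎

Let $\pi_b$ be the probability that a read contains block $b$. Suppose the block starts at site $p$. The number of starting positions of reads that contain it is
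$$\min(p,\ n-L+1,\ L-\ell+1,\ n-p-\ell+2).$$
Blocks lie in the middle third of the gene, so $\pi_b\ge L/3n$.

> **Box 1: Marker Reconstruction Algorithm**
>
> **Input:** the database, the tree, and the reads $r^{(1)},\dots,r^{(R)}$. **Parameters:** $j$ and $\delta$.
>
> 1. Draw a history from its conditional distribution given the database and the tree. Build the tests $G_e$ from it.
> 2. Find the position of each read by matching it to the database.
> 3. For each segment compute
> $$\hat G_e=\frac1R\sum_{i=1}^R\ \sum_{b\text{ contained in }r^{(i)}}\frac{G_e(b,r^{(i)}|_b)}{\pi_b}.$$
> 4. Output a minimizer $\hat{\mathbf x}$ of $\sum_e|e|\,|\langle G_e,\mathbf x'\rangle-\hat G_e|$ over $\mathbf x'\in\Delta_N$.

**Proof of Theorem 2, Part 1.** The reads depend on the true history only through the database. So the sampled history, the database and the reads have the same joint law as the true history, the database and the reads. Proposition 1 therefore applies to the sampled history.

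Condition on that history, and assume the event of Lemma 1. Then $\hat G_e$ has mean $\langle G_e,\mathbf x\rangle$. A read contains at most $L/\ell$ blocks, so Cauchy–Schwarz gives
$$\operatorname{Var}\hat G_e\le\frac1R\cdot\frac L\ell\cdot\frac{3n}L\,Q(G_e,\mathbf x).$$
On $\mathcal E$, Part 1 of Proposition 1 and the minimality of $\hat{\mathbf x}$ give
$$\mathcal D(\hat{\mathbf x},\mathbf x)\le4\sum_e|e|\,|\hat G_e-\langle G_e,\mathbf x\rangle|+C\delta\log n .$$
By Part 2 and Markov's inequality, with probability $1-o(1)$,
$$\mathcal D(\hat{\mathbf x},\mathbf x)\lesssim\delta+H\sqrt{N/R}+\omega\sqrt{(N/R)(1+N/L^j)}.\tag{17}$$

Let $k'=\lceil\log_LN\rceil$. We have $k'\ge k$, because $N>L^{k-1}$. Also $\theta_{k'}\le3$, because $N\le R$ and $N\le L^{k'}$. So the index $j$ that attains the minimum in $\Psi$ has $\theta_j\le3^j$.

Use this $j$, and set $(\ell\delta)^j=\min(1,\theta_j)$. Then (1) holds and $\delta\lesssim\theta_j^{1/j}/L$. Since $j\ge2$, the last term of (17) is at most
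$$\ell^{-1}(\ell\delta)^{1-j/2}\sqrt{\theta_j}\le3^{j/2}\delta .$$
This proves the claim. ∎

Taking $j=1$ and $\ell\delta=L/n$ in (17) gives the bound for $N\ll n$ stated in Section 6.

### A.7 Proofs of the Lower Bounds

**Proof of Theorem 1, Part 2.** Call a leaf *plain* if it differs from the root in fewer than $k$ sites of every window of length $L$. At most $nL^{k-1}$ sets of $k$ sites fit in a window. So a leaf fails to be plain with probability at most $nL^{k-1}h^k\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the leaves are plain.

Condition on the root. Write $\xi\subseteq\zeta$ if $\xi$ is obtained from $\zeta$ by setting some letters to zero. Fix a window $p$, and consider the indicator vector of the read obtained by adding $\zeta$ to the root word in that window. By Möbius inversion it equals $\sum_{\xi\subseteq\zeta}\mathbf v_{p,\xi}$, for vectors $\mathbf v_{p,\xi}$ that do not depend on $\zeta$.

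Now sum over the windows. The column of a plain leaf lies in the span of the vectors $\sum_p\mathbf v_{p,\xi}$. Here $\xi\in\Upsilon^n$ has weight less than $k$ and fits in a window, and $p$ runs over the windows containing its support. There is one such $\xi$ if $k=1$, and there are $O(nL^{k-2})$ if $k\ge2$.

The plain columns are therefore linearly dependent, so $A\mathbf z=0$ for some $\mathbf z\ne0$. Columns of $A$ sum to one, so $\sum_uz_u=0$. The normalized positive and negative parts of $\mathbf z$ are the required communities. Their distance is $2h$, the diameter of the star. ∎

**Proof of Corollary 1.** If the problem is not identifiable, the last step above gives two indistinguishable communities with disjoint supports. Their earth mover's distance is at least $d_0$. Under the first hypothesis, Theorem 1 gives $\operatorname{res}(A)<d_0$ with probability $1-o(1)$, which rules this out.

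Under the second hypothesis, let $k$ be least with $nL^{k-1}>cN$. Then $nL^{k-1}d_0^k\le c$, and either $k=1$ or $nL^{k-2}\le cN$. For small $c$, Part 2 of Theorem 1 applies to the star with $h=d_0/2$. ∎

**Proof of Theorem 2, Part 2.** We treat the two terms of $\Psi$ separately and use the tree for the larger one. Both trees are stars, on which $\mathcal D$ is the sum over leaves of edge length times frequency error.

Form $q=\lfloor N/4\rfloor$ pairs of leaves, and draw independent uniform signs $\mathbf s=(s_1,\dots,s_q)$, independently of the database. Give pair $i$ the frequencies $(1\pm\epsilon s_i)/N$, and give every other leaf frequency $1/N$. Let the paired leaves have edges of length $h$.

Guess $s_i$ from the sign of the estimated difference within pair $i$. Each wrong guess costs at least $2\epsilon h/N$ in $\mathcal D$. So an error below $\epsilon h/50$ implies at most $q/10$ wrong guesses.

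Let $\mathcal I$ be the mutual information, in nats, between $\mathbf s$ and the data. A Hamming ball of radius $q/10$ contains at most $2^qe^{-q/3}$ sign vectors. Fano's inequality [18] therefore bounds the probability of at most $q/10$ wrong guesses by $3(\mathcal I+\log2)/q$.

It is thus enough to show that $\mathcal I\le C\gamma N+o(N)$ for a small constant $\gamma$ of our choice. The error is then at least $\epsilon h/50$ with probability at least $1/2$, on average over $\mathbf s$, and hence for some $\mathbf s$.

*The first term.* Give all edges length $h=H$, and take $\epsilon=\gamma\sqrt{N/R}$. Reveal the species of each read. Its distribution has $\chi^2$-divergence at most $\epsilon^2$ from uniform, so $\mathcal I\le R\epsilon^2\le\gamma N$.

*The second term.* Let $\rho=\min_{k\le j\le k'}\theta_j^{1/j}\le3$. Take $\epsilon=1/2$ and $h=\gamma\rho/L$. Give the unpaired leaves, of which there are at least $N/2$, edges of length $1/L$.

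For $k\le j\le k'$ we have $(Lh)^j\le\gamma\theta_j$. So at least one of the following holds:
$$\text{(a)}\ \ (Lh)^j\le2\gamma\,\frac Ln,\qquad\qquad\text{(b)}\ \ (Lh)^j\le2\gamma\,\frac NR\Big(1+\frac N{L^j}\Big).$$
Let $j_1$ be the least $j\in[k,k']$ that satisfies (a), and let $j_1=\infty$ if there is none.

We give the estimator more information. Let $S$ denote the database together with the root sequence. Cover the gene by the $\lceil n/L\rceil$ *frames* $((i-1)L,(i+1)L]\cap[1,n]$. Replace a read starting in $((i-1)L,iL]$ by the index $i$ and the entire word of its species in frame $i$. The read can be simulated from this observation.

We also reveal side information $\mathcal G$, in two parts.

1. The sign of every pair in which some leaf differs from the root in at least $j_1$ sites of some frame. By (a), the expected number of such pairs is at most $N(2n/L)(2Lh)^{j_1}\le C\gamma N$. There are none if $j_1=\infty$.
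2. For every frame, the frequency in the community of every word at distance less than $k$ from the root word. These are $O(nL^{k-2})$ numbers, each taking at most $2N+1$ values.

Since $nL^{k-2}\ll N$, we obtain $I(\mathbf s;\mathcal G\mid S)\le C\gamma N+o(N)$.

The observations are i.i.d. given $(\mathbf s,S)$, and $\mathcal G$ is a function of $(\mathbf s,S)$. Given $(S,\mathcal G)$, they therefore carry at most $R$ times the information of a single observation. The frame index is independent of $(\mathbf s,S)$, so we may fix a frame.

Let $p(w)$ be the frequency of the word $w$ in this frame, and let $\bar p(w)=\mathbb E[p(w)\mid S,\mathcal G]$. One observation carries information at most
$$\mathbb E\sum_w\frac{(p(w)-\bar p(w))^2}{\bar p(w)} .$$
Let $w$ be at distance $i$ from the root word. Its term vanishes if $i<k$ or $i\ge j_1$, because $\mathcal G$ then determines $p(w)$.

Otherwise, let $\alpha_w$ and $\alpha_w'$ count the paired and the unpaired leaves that carry $w$. We have
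$$\bar p(w)\ge\frac{\alpha_w+\alpha'_w}{2N},\qquad\mathbb E[(p(w)-\bar p(w))^2\mid S]\le\operatorname{Var}(p(w)\mid S)\le\frac{\alpha_w}{4N^2}.$$
So, given the root, the expected term is at most $\mathbb E\big[\alpha_w/(N(1+\alpha'_w))\big]$. Given the root, $\alpha_w$ and $\alpha'_w$ are independent, and $\mathbb E\alpha_w\le Nh^i$.

For $i\le k'$, the count $\alpha'_w$ is binomial with at least $N/2$ trials and success probability at least $cL^{-i}$. Hence $\mathbb E[1/(1+\alpha'_w)]\le C/(1+N/L^i)$. For $i>k'$ we bound this expectation by one.

There are at most $(6L)^i$ words at distance $i$. One observation therefore carries information at most
$$C\sum_{k\le i<j_1,\ i\le k'}\frac{(6Lh)^i}{1+N/L^i}\;+\;1[j_1=\infty]\sum_{i>k'}(6Lh)^i .$$
Every index in the first sum satisfies (b), so that sum is at most $C\gamma N/R$. For small $\gamma$ we have $6Lh\le1/2$, so the second sum is at most $C(Lh)^{k'}$. When $j_1=\infty$, inequality (b) holds at $k'$. Since $N\le L^{k'}$, the second sum is then also at most $C\gamma N/R$.

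Thus $\mathcal I\le C\gamma N+o(N)$. The error is at least $h/100=\gamma\rho/(100L)$ with probability at least $1/2$, which completes the proof. ∎
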